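# NAIMAN'S INEQUALITY WITH A DEPENDENT VARIANCE ESTIMATE

Claude

*Autonomous unpublished manuscript*

Abbreviated Title: TUBE BANDS WITH ESTIMATED VARIANCE

**Abstract**

Consider a regression with independent normal errors, mean vector $\mu$ and a one dimensional predictor. A simultaneous band is centered on a fixed linear smoother $\hat f$ and scaled by $\hat\sigma^2=Y^T\Lambda Y$, where $\Lambda$ is positive semidefinite with trace one. The critical value $c$ is commonly taken from the tube formula, as if $\hat\sigma^2$ were independent of $\hat f$ and chi-squared with $\nu=1/\mathrm{tr}(\Lambda^2)$ degrees of freedom. For most smoothers both suppositions are false. We prove that if $\Lambda\mu=0$ and $1/c^2+1/\nu\le 1/3$, the formula still bounds the probability that the band misses $E\hat f$. It even bounds the expected number of excursions, and for that quantity the constant $1/3$ is sharp up to $O(\nu^{-2})$. After the largest eigenvalue of $\Lambda$ is discounted, the bound holds for every $\mu$. For arbitrary index sets, with $\Lambda\mu=0$, dependence can increase the probability of error at any level, but never by more than a factor $e$.

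AMS 2020 *subject classifications.* Primary 62G15; Secondary 60E15, 60G15, 62G08.
*Key words and phrases.* Linear Smoother; Quadratic Form; Satterthwaite Approximation; Tube Formula; Upcrossings.

## 1 Introduction

Let $Y_i=f(x_i)+\epsilon_i$, $i=1,\dots,n$, where the design is fixed and the errors are independent $N(0,\sigma^2)$. Write $\mu=(f(x_1),\dots,f(x_n))^T$. We estimate $f$ and $\sigma^2$ by

$$\hat f(x)=\langle l(x),Y\rangle,\qquad \hat\sigma^2=Y^T\Lambda Y .$$

Here $l(x)\ne0$, the matrix $\Lambda$ is symmetric and positive semidefinite with $\mathrm{tr}(\Lambda)=1$, and neither depends on the responses. Normalized residual sums of squares (Cleveland and Devlin, 1988) and difference based estimates (Hall, Kay and Titterington, 1990) are of this type.

Put $T(x)=l(x)/\|l(x)\|$. The band

$$\hat f(x)\pm c\,\hat\sigma\|l(x)\|,\qquad x\in\mathcal X, \tag{1.1}$$

fails to contain the function $E\hat f$ with probability

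$$\alpha=P\Big\{\sup_{x\in\mathcal X}|\langle T(x),\epsilon\rangle|>c\hat\sigma\Big\}. \tag{1.2}$$

Suppose $\mathcal X$ is an interval and the curve $T$ has length $\kappa_0$. The tube formula, which goes back to Hotelling (1939), approximates $\alpha$ by

$$B(c,\kappa_0,\nu)=\frac{\kappa_0}{\pi}\Big(1+\frac{c^2}{\nu}\Big)^{-\nu/2}+P(|t_\nu|>c). \tag{1.3}$$

Naiman (1986) proved that $\alpha\le B$ when $\hat\sigma$ is independent of $\hat f$ and $\nu\hat\sigma^2/\sigma^2\sim\chi^2_\nu$. Johnstone and Siegmund (1989) gave a proof by upcrossings, and Knafl, Sacks and Ylvisaker (1985) used a discrete form of the same idea.

These hypotheses hold for least squares, but seldom for a smoother. If $L$ is the smoothing matrix, the residual sum of squares is independent of $\hat f(x)$ only when $(I-L)l(x)=0$, and it is a weighted sum of chi-squared variables. Sun and Loader (1994) proposed using (1.3) anyway, with the value $\nu=1/\mathrm{tr}(\Lambda^2)$ of Satterthwaite (1946). Their simulations found the resulting bands slightly conservative. We ask whether this is a theorem: does (1.3) bound $\alpha$ however $\hat f$ and $\hat\sigma$ are related?

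We show that it does, provided $\Lambda\mu=0$ and

$$\frac1{c^2}+\frac1\nu\le\frac13 . \tag{1.4}$$

The condition involves nothing about the smoother or the design. It holds, for instance, whenever $\nu\ge14$ and $c$ is chosen to make $B\le0.05$. The main step is an exact expression for the rate at which the studentized process crosses a level. From it we deduce that, under (1.4), this rate is largest when $\hat\sigma$ is independent of the process.

One might expect such a result to follow from positive association, since large errors inflate both sides of the inequality in (1.2). It does not. We give index sets for which dependence increases $\alpha$, at any prescribed level. Even for curves, dependence can increase the crossing rate once (1.4) fails by a small margin.

The tube method has been extended to unequal variances (Faraway and Sun, 1995), nonnormal errors (Loader and Sun, 1997) and penalized splines (Krivobokova, Kneib and Claeskens, 2010). Related bands for functional data use $t$ processes, whose numerators and denominators are independent (Telschow and Schwartzman, 2022; Liebl and Reimherr, 2023). Imai (2026) develops a Satterthwaite adjustment for suprema and proves its asymptotic validity. For a single $t$ ratio there are finite sample results, such as the Cauchy bound of Hansen (2025) for jackknife standard errors and the results of Bakirov and Székely (2006), in which the threshold $\sqrt3$ also appears. The spherical form of Naiman's inequality covers the rotation invariant case $\Lambda=I/n$. We know of no earlier finite sample justification of (1.3) for general $\Lambda$.

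Section 2 states the inequality and reduces it to two propositions, which are proved in Section 3. Section 4 removes the assumption $\Lambda\mu=0$ and allows for bias in $\hat f$. Section 5 gives examples, including those on sharpness.

## 2 The Inequality

Let $\mathcal X$ be a compact interval and let $T$ be continuous, with finite length $\kappa_0$. It need not be smooth or one to one. Let $N$ be the number of *excursions*, that is, of connected components of $\{x:|\langle T(x),\epsilon\rangle|>c\hat\sigma\}$. Then $\alpha=P(N\ge1)\le EN$. Write $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues of $\Lambda$, and

$$\nu=1/\mathrm{tr}(\Lambda^2),\qquad \Delta(z)=\det(I+z\Lambda)^{-1/2}.$$

**Theorem 1 (One dimensional)** *Suppose $\Lambda\mu=0$ and $c>0$.*

*(i) If*

$$\sum_{i=1}^n\frac{c^2\lambda_i}{1+c^2\lambda_i}\ge3, \tag{2.1}$$

*then*

$$EN\le\frac{\kappa_0}{\pi}\Delta(c^2)+\frac2\pi\int_0^{\pi/2}\Delta\Big(\frac{c^2}{\sin^2\phi}\Big)d\phi . \tag{2.2}$$

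*(ii) Condition (1.4) implies (2.1), and the right side of (2.2) is at most $B(c,\kappa_0,\nu)$. Hence $\alpha\le EN\le B(c,\kappa_0,\nu)$ under (1.4).*

*For one sided bands the bounds are halved.*

If $T$ is smooth and $\Lambda T(x)=0$ for all $x$, Rice's formula gives equality in (2.2). Part (i) therefore says that independence is least favorable for $EN$. Solving (2.2) for $c$, subject to (2.1), gives a valid band that is no wider than the usual one.

The theorem rests on two propositions. In both, $\epsilon\sim N(0,I)$ and $A$ is a positive semidefinite matrix with

$$\mathrm{tr}\{A(I+A)^{-1}\}\ge3 . \tag{2.3}$$

We put $S=(\epsilon^TA\epsilon)^{1/2}$ and, for a unit vector $u$, let $C_u$ be the event $\{\langle u,\epsilon\rangle>S\}$.

**Proposition 1 (Crossings)** *If the angle between the unit vectors $u$ and $u'$ is $\phi$, then*

$$P(C_u\triangle C_{u'})\le\frac\phi\pi\det(I+A)^{-1/2}.$$

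**Proposition 2 (End points)** *If $\xi\sim N(0,1)$ is independent of $\epsilon$, then $P(C_u)\le P(\xi>S)$.*

**Proof of Theorem 1:** Take $\sigma=1$ and $A=c^2\Lambda$, so that $S=c\hat\sigma$ and (2.1) is (2.3). Let $N^+$ count the components of $\{x:\langle T(x),\epsilon\rangle>S\}$. By symmetry, $EN=2EN^+$.

Take a partition $z_0<\dots<z_m$ of $\mathcal X$ that includes the end points, and write $C_j=C_{T(z_j)}$. The number of maximal runs of indices $j$ for which $C_j$ occurs is

$$\tfrac12\Big\{1(C_0)+1(C_m)+\sum_{j=1}^m1(C_{j-1}\triangle C_j)\Big\}.$$

By Propositions 1 and 2, its expectation is at most

$$P(\xi>S)+\frac{\kappa_0}{2\pi}\Delta(c^2). \tag{2.4}$$

Along nested partitions with mesh tending to zero, the number of runs increases to a limit $N_\infty(c)$, whose expectation obeys the same bound. Condition (2.1) persists and (2.4) decreases as $c$ increases. So (2.4) also bounds $EN_\infty(c')$ for every $c'>c$.

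Suppose $\hat\sigma>0$ and $N^+\ge k$. Choose a point in each of $k$ components, and between successive choices a point at which $\langle T(x),\epsilon\rangle\le c\hat\sigma$. For $c'>c$ close to $c$, the function $\langle T(x),\epsilon\rangle-c'\hat\sigma$ has strictly alternating signs at these points. Thus $N^+\le\liminf_{c'\downarrow c}N_\infty(c')$, and Fatou's lemma shows that (2.4) bounds $EN^+$.

We have $Ee^{-z\hat\sigma^2/2}=\Delta(z)$. The polar formula of Craig (1991),

$$2P(\xi>s)=\frac2\pi\int_0^{\pi/2}e^{-s^2/(2\sin^2\phi)}d\phi,\qquad s\ge0, \tag{2.5}$$

now gives (2.2).

For (ii), Jensen's inequality with weights $\lambda_i$ gives

$$\sum_i\frac{\lambda_i}{1+z\lambda_i}\ge\frac1{1+z/\nu},\qquad z\ge0 .$$

At $z=c^2$ this shows that (1.4) implies (2.1). Integration over $z$ gives $\Delta(z)\le(1+z/\nu)^{-\nu/2}=Ee^{-z\chi^2_\nu/(2\nu)}$. Substitute this in (2.2) and apply (2.5) again. □

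With two or more predictors the tube formula is only an approximation, even for known $\sigma$. We can still compare $\alpha$ with its value under independence. We use the Gaussian correlation inequality (Royen, 2014): for a centered normal law and closed symmetric convex sets $K_1,K_2$,

$$P(K_1\cap K_2)\ge P(K_1)P(K_2). \tag{2.6}$$

The case in which one set is a slab, which is all that Section 3 needs, is due to Khatri (1967) and Šidák (1967).

**Proposition 3 (Any dimension)** *Let $\mathcal M$ be any nonempty set of unit vectors and $M=\sup_{u\in\mathcal M}|\langle u,\epsilon\rangle|$. Suppose $\Lambda\mu=0$, and let $\hat\sigma'$ be a copy of $\hat\sigma$ that is independent of $\epsilon$. Then, for all $c>0$,*

$$P(M>c\hat\sigma)\le e\,P(M>c\hat\sigma').$$

**Proof:** Let $F$ be the distribution function of $c\hat\sigma$, which is continuous and strictly increasing on $[0,\infty)$. Put $F_1=F(M)$ and $F_2=F(c\hat\sigma)$. Then $F_2$ is uniform and $EF_1=P(M>c\hat\sigma')$. Both $M$ and $\hat\sigma$ are seminorms of $\epsilon$, so (2.6) gives

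$$P(F_2\le z<eF_1)\le P(F_2\le z)P(eF_1>z)\le zP(eF_1>z).$$

Also

$$1(F_1>F_2)\le\int_0^\infty 1(F_2\le z<eF_1)\,\frac{dz}z .$$

Taking expectations gives $P(F_1>F_2)\le eEF_1$. □

Majorizing an indicator by a convex function, here of $\log(F_1/F_2)$, is a familiar device; see Pinelis (1994). Proposition 5 will show that the factor $e$ cannot be replaced by $1$.

## 3 Computation of the Crossing Rate

Let $a_1\ge\dots\ge a_n$ be the eigenvalues of $A$, and

$$D(r)=\sum_i\frac{a_i}{r+a_i}.$$

Condition (2.3) says that $D(1)\ge3$; in particular $A$ has rank at least four. The function $D(r)$ is decreasing and $rD(r)$ is increasing. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\varphi_n$ for the density of $\epsilon$.

Fix orthonormal vectors $u,v$, and put $Z=\langle u,\epsilon\rangle$, $Z'=\langle v,\epsilon\rangle$ and $H=uu^T-A$. The matrix $H$ has at most one positive eigenvalue. Suppose for now that it has one, $\omega\in(0,1]$. By interlacing, the others are $-b_1,\dots,-b_{n-1}$, with $a_i\ge b_i\ge a_{i+1}$.

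In an orthonormal eigenbasis of $H$ whose first vector belongs to $\omega$, write $\epsilon=(W_0,W)$, $u=(u_0,\bar u)$ and $v=(v_0,\bar v)$. Define

$$\beta_i=\frac{b_i}\omega,\quad \theta_i=\frac{\beta_i}{1+\beta_i},\quad R^2=\sum_i\beta_iW_i^2,\quad \ell=\langle\bar u,W\rangle,\quad q=\langle\bar v,W\rangle .$$

Then $\sum\theta_i\le D(\omega)$, and

$$S^2=(u_0W_0+\ell)^2-\omega W_0^2+\omega R^2 . \tag{3.1}$$

The right side is nonnegative for all $(W_0,W)$. Setting $W=0$ shows that $u_0^2\ge\omega$, and we take $u_0>0$. The discriminant in $W_0$ gives

$$\ell^2\le(u_0^2-\omega)R^2\quad\text{for all }W. \tag{3.2}$$

Hence $\bar u_i=0$ when $\beta_i=0$, and $\sum\bar u_i^2/\beta_i\le u_0^2-\omega$, the sum being over $\beta_i>0$. Adding $\|\bar u\|^2=1-u_0^2$ gives $\sum\bar u_i^2/\theta_i\le1-\omega$. By the Cauchy–Schwarz inequality,

$$\langle w,\bar u\rangle^2\le(1-\omega)\sum_i\theta_iw_i^2\quad\text{for all }w\in\mathcal R^{n-1}. \tag{3.3}$$

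As $u$ turns in the direction $v$, the boundary of $C_u$ is crossed at the rate

$$J(A;u,v)=\int_{\{Z=S>0\}}\frac{|Z'|\,Z}{\|H\epsilon\|}\,\varphi_n(\epsilon)\,d\mathcal H(\epsilon),$$

where $\mathcal H$ is surface measure. This interpretation is justified in the proof of Proposition 1. Let $\tilde E$ denote expectation when the $W_i$ are independent $N(0,1-\theta_i)$.

**Lemma 1** *We have $J(A;u,v)=(2\pi)^{-1/2}\det(I+A)^{-1/2}\,\Xi/K$, where*

$$\Xi=u_0\,\tilde E\big|(v_0R+q)(u_0+\ell/R)\big|,\qquad K^2=\omega^3\,\frac{\det(I+A/\omega)}{\det(I+A)} .$$

**Proof:** By (3.1), $Z^2=S^2$ exactly when $W_0=\pm R$. Since $|\ell|\le u_0R$, the set $\{Z=S>0\}$ is the graph $W_0=R$ with the points where $Z=0$ removed. The vector $H\epsilon$ is normal to this graph and has first coordinate $\omega R$, so $d\mathcal H/\|H\epsilon\|=dW/(\omega R)$. Therefore

$$J=\omega^{-1}E\big[\varphi(R)\,|v_0R+q|\,(u_0+\ell/R)\big].$$

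Absorbing $e^{-R^2/2}$ into the law of $W$ changes $E$ to $\tilde E$ and produces the factor $\prod(1+\beta_i)^{-1/2}$. In the eigenbasis, $\omega I+A=\mathrm{diag}(0,\omega+b_1,\dots,\omega+b_{n-1})+uu^T$, whose determinant is $u_0^2\prod(\omega+b_i)$. Thus $\prod(1+\beta_i)=\omega u_0^{-2}\det(I+A/\omega)$, and the formula follows. □

In the independent case $Au=Av=0$, we have $K=1$ and $\Xi=\sqrt{2/\pi}$. We must show that always $\Xi\le\sqrt{2/\pi}\,K$. Equality is attained, so the estimates have to preserve the normal constant $\sqrt{2/\pi}$. For $p\ge0$ let

$$h(z,p)=\int_0^1\max(|z|,2p\tau)\,d\tau=\max_{0\le x\le1}\{p(1-x^2)+|z|x\}. \tag{3.4}$$

Both expressions equal $p+z^2/(4p)$ when $|z|<2p$, and $|z|$ otherwise.

**Lemma 2** *If $G\sim N(0,s^2)$, then $Eh(G,p)\le(2s^2/\pi+p^2)^{1/2}$.*

**Proof:** We may suppose $s,p>0$. Let $m=E|G|=s\sqrt{2/\pi}$. The density of $G$ is at most $1/(\pi m)$, and $\int\{h(z,p)-|z|\}dz=4p^2/3$. So if $p^2\le3m^2/4$,

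$$\{Eh(G,p)\}^2\le\Big(m+\frac{4p^2}{3\pi m}\Big)^2\le m^2+\Big(\frac8{3\pi}+\frac4{3\pi^2}\Big)p^2 .$$

Also $h(z,p)\le p+z^2/(4p)$ for all $z$. So if $p^2\ge3m^2/4$,

$$\{Eh(G,p)\}^2\le\Big(p+\frac{\pi m^2}{8p}\Big)^2\le p^2+\Big(\frac\pi4+\frac{\pi^2}{48}\Big)m^2 .$$

The two coefficients are $0.983\ldots$ and $0.991\ldots$. □

Now set

$$U=u_0^2,\quad V=v_0^2,\quad t=U^2V,\quad y=\pi t/2,\quad w=u_0\bar v+v_0\bar u .$$

Orthonormality gives $U+V\le1$ and $\langle\bar u,\bar v\rangle=-u_0v_0$. Hence

$$\|w\|^2=U+V-4UV,\qquad \langle w,\bar u\rangle=v_0(1-2U). \tag{3.5}$$

Moreover $t\le U^2(1-U)\le4/27$, so $y<1/4$.

**Lemma 3** *We have*

$$\frac\pi2\,\Xi^2\le U-4t-U\sum_i\theta_iw_i^2+yD(\omega).$$

**Proof:** Put $p=u_0v_0R$ and $x=\ell/(u_0R)$. By (3.2), $|x|\le1$. The product $(v_0R+q)(u_0+\ell/R)$ is the sum of

$$X_o=u_0q+v_0\ell=\langle w,W\rangle\quad\text{and}\quad X_e=p+q\ell/R=p(1-x^2)+xX_o ,$$

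which are odd and even in $W$ respectively. Averaging over $W$ and $-W$, and using the second form in (3.4),

$$\Xi=u_0\tilde E\max(|X_o|,|X_e|)\le u_0\tilde Eh(X_o,|p|).$$

The variable $X_o$ is linear in $W$, and $|p|$ is a seminorm of $W$. By (2.6), for each $\tau$ the variable $\max(|X_o|,2|p|\tau)$ becomes stochastically larger if $X_o$ is replaced by an independent copy. By the first form in (3.4), this replacement can only increase $\tilde Eh(X_o,|p|)$. Lemma 2, applied conditionally on $p$, and Jensen's inequality then give

$$\Xi^2\le U\Big(\frac2\pi\tilde EX_o^2+\tilde Ep^2\Big).$$

Here $\tilde EX_o^2=\|w\|^2-\sum\theta_iw_i^2$ and $\tilde Ep^2=UV\sum\theta_i\le UVD(\omega)$. Finally, $U\|w\|^2\le U-4t$ by (3.5). □

**Lemma 4** *Under (2.3), $\frac\pi2\Xi^2\le K^2$. Consequently $J(A;u,v)\le\pi^{-1}\det(I+A)^{-1/2}$.*

**Proof:** If $y>0$ then $\omega\le U<1$, and we put $\gamma=\max\{1,y/(1-\omega)\}$. If $y=0$, put $\gamma=1$. By Lemma 3, it is enough to prove the three inequalities

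$$K^2\ge yD(\omega)+1+3\log(1-y)-\tfrac12(\gamma-1)^2, \tag{3.6}$$

$$U-4t\le1+3\log(1-y), \tag{3.7}$$

$$U\sum_i\theta_iw_i^2\ge\tfrac12(\gamma-1)^2 . \tag{3.8}$$

For (3.6), differentiation of $\log\det(I+A/r)$ gives

$$\log K^2=\int_\omega^1\{D(r)-3\}\frac{dr}r .$$

The integrand is nonnegative by (2.3); this is where the number $3$ is used. Let $\tau=1-y/\gamma$, which lies in $[\omega,1]$. Restrict the integral to $[\omega,\omega/\tau]$ and use $D(r)\ge\omega D(\omega)/r$. This yields

$$\log K^2\ge X:=(1-\tau)D(\omega)+3\log\tau .$$

By convexity, $e^X\ge\gamma X+\gamma-\gamma\log\gamma$. Bernoulli's inequality gives $(1-y/\gamma)^\gamma\ge1-y$, so $\gamma X\ge yD(\omega)+3\log(1-y)$. Also $\gamma-\gamma\log\gamma\ge1-(\gamma-1)^2/2$ for $\gamma\ge1$. This proves (3.6).

For (3.7), let $s=1-U$, so that $t\le s(1-s)^2$. Since $y<1/4$, we have $-\log(1-y)\le y+2y^2/3$. Therefore

$$-3\log(1-y)-4t\le0.72\,t+5t^2\le s\{0.72(1-s)^2+5s(1-s)^4\}.$$

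We need the expression in braces to be at most $1$. For $s\ge0.1$ it is at most $0.5832+5\cdot4^4/5^5=0.9928$. For $s\le0.1$ it is at most $(1-s)^2(0.72+5s)$, which increases on $[0,0.1]$ to the value $0.9882$.

For (3.8), we may suppose $\gamma>1$. Since $V\le1-U\le1-\omega$,

$$1<\gamma=\frac{\pi U^2V}{2(1-\omega)}\le\frac\pi2U^2 .$$

So $U>3/4$ and $\gamma\le\pi/2$. By (3.3) and (3.5),

$$U\sum_i\theta_iw_i^2\ge\frac{UV(2U-1)^2}{1-\omega}=\frac{2\gamma}\pi\cdot\frac{(2U-1)^2}U\ge\frac2{3\pi}>0.2 .$$

On the other hand, $(\gamma-1)^2/2\le(\pi/2-1)^2/2<0.17$. □

**Proof of Proposition 1:** Let $u_s$, $0\le s\le\phi$, be a unit speed great circle arc from $u$ to $u'$, with tangent $v_s$. Let $X_s=\langle u_s,\epsilon\rangle/S$. For $\eta>0$ put $\psi(z)=\min\{1,(z-1)_+/\eta\}$. Then

$$|\psi(X_\phi)-\psi(X_0)|\le\frac1\eta\int_0^\phi\frac{|\langle v_s,\epsilon\rangle|}S\,1(1<X_s<1+\eta)\,ds . \tag{3.9}$$

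Fix $s$ and write $Z=\langle u_s,\epsilon\rangle$. On the level set $\{Z=zS>0\}$,

$$S\,\nabla(Z/S)=(u_su_s^T-z^2A)\epsilon/Z .$$

The gradient of $Z/S$ can vanish only where $A\epsilon$ is parallel to $u_s$, which is a null set. By the coarea formula, the integrand in (3.9) has expectation

$$\int_1^{1+\eta}J(z^2A;u_s,v_s)\,dz .$$

If $u_su_s^T-z^2A$ has no positive eigenvalue, then $Z\le zS$ everywhere. The level set is empty for all but at most one such $z$, so these values contribute nothing. For the other values of $z$, the matrix $z^2A$ satisfies (2.3), and Lemma 4 bounds $J$ by $\pi^{-1}\det(I+A)^{-1/2}$. Take expectations in (3.9) and let $\eta\downarrow0$. □

For the end points we move the weights of a quadratic form along a line, in the manner of Székely and Bakirov (2003).

**Proof of Proposition 2:** If $H$ has no positive eigenvalue, then $P(C_u)=0$. Otherwise put $b_n=0$ and $d_i=a_i-b_i\ge0$. Comparing traces gives $\sum d_i=1-\omega$. For $0\le s\le1$ let

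$$\omega_s=\omega+s(1-\omega),\qquad \beta_i(s)=\frac{b_i+sd_i}{\omega_s},\qquad R_s^2=\sum_{i=1}^n\beta_i(s)W_i^2,$$

where the $W_i$ are independent $N(0,1)$. Let $g(s)=E\{1-\Phi(R_s)\}$. Then $g(0)=P(C_u)$ and $g(1)=P(\xi>S)$. Since $\beta_i(s)\ge b_i$ and at least three of the $b_i$ are positive, we may differentiate under the expectation:

$$g'(s)=\frac1{2\omega_s}\sum_id_i\,E\big[\varphi(R_s)(R_s-W_i^2/R_s)\big].$$

Absorb $\varphi(R_s)$ into the law of $W$, as before. Let $\theta_j=\beta_j(s)/\{1+\beta_j(s)\}$ and $\rho^2=\sum\theta_jG_j^2$, with $G_j$ independent $N(0,1)$. The $i$th expectation then has the sign of

$$E\rho-(1-\theta_i)E(G_i^2/\rho).$$

As $1/\rho$ decreases in $G_i^2$, we have $E(G_i^2/\rho)\le E(1/\rho)$. It remains to show that $E(1/\rho)\le E\rho$. Now

$$\sum_j\theta_j\ge\sum_j\frac{b_j}{1+b_j}\ge D(1)-\sum_jd_j\ge2 ,$$

and $1+z\theta_j\ge(1+z)^{\theta_j}$ for $z\ge0$. Hence $Ee^{-z\rho^2/2}\le(1+z)^{-1}$. The identities

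$$\frac1\rho=\frac1{\sqrt{2\pi}}\int_0^\infty z^{-1/2}e^{-z\rho^2/2}dz,\qquad \rho=\frac1{\sqrt{2\pi}}\int_0^\infty z^{-3/2}(1-e^{-z\rho^2/2})\,dz$$

give $E(1/\rho)\le\sqrt{\pi/2}\le E\rho$. Thus $g'\ge0$. □

## 4 Bias Correction

For the residual sum of squares, $\Lambda\mu=0$ means that the smoother reproduces $f$ at the design points. Most regression functions fail this condition. The variance estimate is then biased upward, which would be harmless if it were independent of $\hat f$. Under dependence the bias can do harm, because it may cancel the part of $\hat\sigma$ that grows with the error in $\hat f$.

The remedy is to discount the largest eigenvalue of $\Lambda$. Assuming $\lambda_1<1$, define

$$\hat\sigma_*^2=\frac{\hat\sigma^2}{1-\lambda_1},\qquad \nu_*=\frac{(1-\lambda_1)^2}{\mathrm{tr}(\Lambda^2)-\lambda_1^2}. \tag{4.1}$$

When $\nu\Lambda$ is a projection, this amounts to dividing the sum of squares by $\nu-1$ and using $\nu-1$ degrees of freedom. We first show that, for one sided bands, no fixed fraction of this correction is enough.

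**Example:** Let $n=k+1$, $\sigma=1$, $\Lambda=I/n$ and $T(x)\equiv e_1$, so that $\nu_*=k$. Fix $c>0$ and $0<\eta\le1$. Put $c_k=c(1-\eta/k)^{1/2}$ and $\mu=-c_ke_1$. Then

$$\hat\sigma_*^2=s^2+(\epsilon_1-c_k)^2/k,$$

where $ks^2\sim\chi^2_k$ is independent of $\epsilon_1$. Outside an event of probability $o(1/k)$, we have $|s^2-1|\le k^{-1/3}$ and $|\epsilon_1|\le k^{1/3}$, and so $\hat\sigma_*=1+O(k^{-1/3})$.

If in addition $c_ks<\epsilon_1\le c_k\hat\sigma_*$, then $\epsilon_1-c_k=O(k^{-1/3})$, whence $\hat\sigma_*-s=O(k^{-5/3})$. This confines $\epsilon_1$ to an interval of length $O(k^{-5/3})$ determined by $s$. It follows that

$$P(\epsilon_1>c_k\hat\sigma_*)=P(t_k>c_k)-o(1/k)=P(t_k>c)+\frac{\eta c\varphi(c)}{2k}+o(1/k).$$

For large $k$ this exceeds the nominal value $P(t_k>c)$.

The full correction is always sufficient.

**Theorem 2** *Let $\mathcal X$ and $T$ be as in Section 2. Suppose $\lambda_1<1$ and $1/c^2+1/\nu_*\le1/3$. Then, for every $f$ and $\sigma$,*

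$$P_f\big\{|\hat f(x)-E\hat f(x)|>c\hat\sigma_*\|l(x)\|\ \text{for some }x\in\mathcal X\big\}\le B(c,\kappa_0,\nu_*).$$

*For one sided bands the bound is halved.*

**Proof:** Let $\Pi$ be the orthogonal projection onto the complement of $\Lambda^{1/2}\mu$, and let $\Lambda_1=\Lambda^{1/2}\Pi\Lambda^{1/2}$. Then

$$\hat\sigma^2\ge\|\Pi\Lambda^{1/2}Y\|^2=\epsilon^T\Lambda_1\epsilon .$$

The difference $\Lambda-\Lambda_1$ is positive semidefinite with rank at most one. By interlacing, the $i$th largest eigenvalue of $\Lambda_1$ is at least $\lambda_{i+1}$. Lowering the eigenvalues of $\Lambda_1$ therefore produces a matrix $\Lambda_2\preceq\Lambda_1$ with spectrum $\lambda_2,\dots,\lambda_n,0$.

The matrix $\Lambda_*=\Lambda_2/(1-\lambda_1)$ has trace one, $\mathrm{tr}(\Lambda_*^2)=1/\nu_*$, and $\hat\sigma_*^2\ge\epsilon^T\Lambda_*\epsilon$. Apply Theorem 1 to $\Lambda_*$, with mean vector zero. The eigenvectors of $\Lambda_*$ depend on $\mu$, but the bound does not depend on them. □

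Theorem 2 can be combined with a bound on the bias of $\hat f$, as in Knafl, Sacks and Ylvisaker (1985). The triangle inequality gives the following.

**Corollary 1** *Assume the conditions of Theorem 2. Let $b(x)$ be a known function with $|E_f\hat f(x)-f(x)|\le b(x)$ for all $x\in\mathcal X$ and all $f$ in a class $\mathcal F$. Then the band*

$$\hat f(x)\pm\{c\hat\sigma_*\|l(x)\|+b(x)\}$$

*contains $f$ on all of $\mathcal X$ with probability at least $1-B(c,\kappa_0,\nu_*)$, for every $f\in\mathcal F$ and every $\sigma$.*

## 5 Examples

Condition (1.4) is mild. If $B\le0.05$, then $c^2\ge3.84$, and $\nu\ge14$ is sufficient.

In the one dimensional simulations without bias reported by Sun and Loader, $\kappa_0\ge3.9$, $\nu\ge38$ and $B\le0.1$. Since $B\ge\kappa_0e^{-c^2/2}/\pi$, these values force $c^2>5$, so (1.4) holds. Theorem 1 thus proves that each of those bands has at least its nominal coverage.

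The next result shows that, for the expected number of excursions, (1.4) has almost exactly the right form.

**Proposition 4** *Let $k\ge2$ be an integer, and suppose*

$$\frac1{c^2}+\frac1k\ge\frac13+\frac1{k^2-3}. \tag{5.1}$$

*Then there are a matrix $\Lambda$, with $\nu$ as close to $k$ as desired, and a smooth curve $T$, such that $EN>B(c,\kappa_0,\nu)$ when $\mu=0$.*

**Proof:** Take $\sigma=1$ and $n=k+3$. For small $\eta>0$, let $\Lambda$ be diagonal with first entry $\eta$, then $k$ entries $(1-\eta)/k$, then two zeros. Let

$$T(x)=e_1\cos\rho+(e_{n-1}\cos x+e_n\sin x)\sin\rho,\qquad 0\le x\le2\pi m,$$

so that $\kappa_0=2\pi m\sin\rho$. There are at least $m$ upper excursions whenever

$$(\epsilon_{n-1}^2+\epsilon_n^2)^{1/2}\sin\rho>|c\hat\sigma-\epsilon_1\cos\rho| .$$

Lower excursions are symmetric, so

$$EN\ge\frac{\kappa_0}\pi\cdot\frac1{\sin\rho}\,E\exp\Big\{-\frac{(c\hat\sigma-\epsilon_1\cos\rho)^2}{2\sin^2\rho}\Big\}. \tag{5.2}$$

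Write $c^2\hat\sigma^2=c^2\eta\epsilon_1^2+b\chi^2_k$, with $b=c^2(1-\eta)/k$, and put $\omega=1-c^2\eta$. Given $\chi^2_k$, the function $\epsilon_1-c\hat\sigma$ of $\epsilon_1$ vanishes at $z_0=(b\chi^2_k/\omega)^{1/2}$, with slope $\omega$. Substitute $\epsilon_1=z_0+s\sin\rho$ and apply Fatou's lemma. As $\rho\downarrow0$, the coefficient of $\kappa_0/\pi$ in (5.2) has lower limit at least

$$g(\eta)=\omega^{-1}Ee^{-z_0^2/2}=\omega^{-1}(1+b/\omega)^{-k/2}.$$

We compare this with $g_0(\eta)=(1+c^2/\nu)^{-\nu/2}$, where $1/\nu=\eta^2+(1-\eta)^2/k$. The two functions agree at $\eta=0$. With $r=c^2/k$ and $D_0=c^2/(1+r)$,

$$\frac d{d\eta}\log\frac g{g_0}\Big|_{\eta=0}=\frac{c^2}2\{3-D_0-\delta(r)\},\qquad \delta(r)=\frac{2+r}{1+r}-\frac{2\log(1+r)}r .$$

Condition (5.1) says that $D_0\le3-9/k^2$. Since $\log(1+r)\ge2r/(2+r)$,

$$\delta(r)\le\frac{r^2}{(1+r)(2+r)}<\Big(\frac{D_0}k\Big)^2<\frac9{k^2}.$$

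The derivative is therefore positive, and $g(\eta)>g_0(\eta)$ for small $\eta$. Choose $\rho$ so that the coefficient in (5.2) exceeds $g_0(\eta)$. Then choose $m$ so large that the excess outweighs $P(|t_\nu|>c)$. □

Our last example shows that independence need not be least favorable for a general index set, even when $\hat\sigma^2$ is exactly a multiple of a chi-squared variable. We use the notation of Proposition 3.

**Proposition 5** *For every $\alpha_0\in(0,1)$ there are a compact set $\mathcal M$ of unit vectors, a matrix $\Lambda$ with $\nu\Lambda$ a projection, and a value $c$ satisfying (1.4), such that when $\mu=0$,*

$$P(M>c\hat\sigma')<\alpha_0<P(M>c\hat\sigma).$$

**Proof:** Take $\sigma=1$. Fix a real $z$, and $\rho\in(0,1)$ with $\rho^{-2}$ an integer. For large $k$ put

$$\nu=k/\rho^2,\qquad c=\sqrt k+z/\sqrt2,\qquad m=\big\lceil\exp\{(c-\rho z/\sqrt2)^2/2\}\big\rceil,\qquad n=\nu+m .$$

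Let $\hat\sigma^2$ be the mean of the first $\nu$ squared coordinates. Let $\mathcal M$ consist of the unit sphere in the first $k$ coordinates and the last $m$ coordinate vectors. Then $M=\max(M_1,M_2)$, where $M_1^2=\sum_{i\le k}\epsilon_i^2$ and $M_2=\max_{i>\nu}|\epsilon_i|$.

As $k\to\infty$, the central limit theorem gives

$$\sqrt2\,(M_1-c,\ c\hat\sigma-c)\Rightarrow(G_1-z,\ \rho G_2),$$

where $G_1,G_2$ are standard normal with correlation $\rho$. With $\hat\sigma'$ in place of $\hat\sigma$, they are independent. Also $M_2-(2\log m)^{1/2}\to0$ in probability, so $\sqrt2(M_2-c)\to-\rho z$. In both cases the coverage tends to $P(G_1-\rho G_2\le z,\ G_2\ge-z)$.

In the dependent case, $G_1-\rho G_2$ is independent of $G_2$, and the limit is

$$\Phi\big(z/\sqrt{1-\rho^2}\big)\Phi(z)=\Phi(z)^2+O(\rho^2).$$

In the independent case it is

$$\int_{-z}^\infty\Phi(z+\rho s)\varphi(s)\,ds=\Phi(z)^2+\rho\varphi(z)^2+O(\rho^2).$$

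Both expansions are uniform for bounded $z$. Define $z_0$ by $\Phi(z_0)^2=1-\alpha_0$, and choose $z$ with $\Phi(z)^2=1-\alpha_0-\rho\varphi(z_0)^2/2$. For small $\rho$, the first limit is below $1-\alpha_0$ and the second is above it. Now take $k$ large. □

Three questions remain open. Proposition 4 concerns $EN$, and the inequality $\alpha\le B$ may hold under a weaker condition than (1.4); in particular we have proved nothing about (1.3) for $\nu\le3$. The example in Section 4 is one sided, and we do not know whether two sided bands need the correction (4.1). We also do not know the best constant in Proposition 3.
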